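# Fast Variational Sparse Bayesian Learning With an Adjusted Pruning Threshold Is Asymptotically Bayes Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast variational sparse Bayesian learning (SBL) retains a basis function when its estimated signal-to-noise ratio (SNR) exceeds a threshold. Shutin, Buchgraber, Kulkarni, and Poor observed that raising this threshold above 0 dB improves the algorithm. This paper determines the right threshold and the error it achieves for $N\times L$ Gaussian dictionaries with $N\ll L$. Let the weights follow the Gaussian–gamma prior of SBL with any shape parameter below one. It is proved that, with a threshold just above $2\log(L/N)$, the prediction error of the algorithm is asymptotically within a factor arbitrarily close to one of that of every estimator, including exact Bayesian inference. The algorithm knows neither the prior nor the noise level. Below $2\log(L/N)$, every fixed point retains a number of components proportional to $N$, whatever the data. The proof combines a description of the iterations for a fixed, not necessarily sparse, weight vector with a matching information-theoretic bound.**

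***Index Terms*—Automatic relevance determination, Bayes optimality, compressible signals, sparse Bayesian learning, variational inference.**

## I. Introduction

Sparse Bayesian learning (SBL) [1] estimates the weights $w\in\mathbb R^L$ of the model

$$t=\Phi w+\xi, \tag{1}$$

where $\Phi=[\phi_1,\ldots,\phi_L]\in\mathbb R^{N\times L}$ and $\xi\sim\mathrm N(0,\sigma^2\mathbf I)$. Each weight is modeled as $\mathrm N(0,\alpha_l^{-1})$ with a gamma distributed precision $\alpha_l$. The resulting posterior is intractable, so it is approximated by evidence maximization [1], [2] or by variational inference [3].

Shutin *et al.* [4] solved the variational update of a single precision in closed form. They found that a component survives exactly when its estimated SNR exceeds $\kappa=1$, that is, 0 dB. They also proposed using $\kappa>1$. This can decrease the variational bound, yet it gave faster and sparser solutions in their experiments, where $\kappa$ was set by an oracle or by hand. Two questions arise: how should $\kappa$ be chosen, and how much does the algorithm lose against the exact inference that it replaces?

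The theory of SBL has addressed optima of the evidence [5], [6], orthogonal designs [7], a vanishing-noise limit under coherence conditions [8], and the single update [9]. Raised thresholds have been calibrated through the probability of spurious components [10]. Xiao and Slock [11] describe stationary points at 0 dB when $N$ is proportional to $L$, under regularity assumptions, and leave open which of these points an algorithm selects.

Outside SBL, rates are known up to constants for compressible weights [12] and for variational spike-and-slab posteriors [13]. Exact constants are known for $\ell_1$ methods and oracle estimators [14], [15]. The exact Bayes error is known when $N$ is proportional to $L$ and the prior has finite moments [16]. Takeuchi [17] analyzes message passing for sublinearly sparse weights with a known amplitude law. The SBL prior with shape below one has infinite variance and no zeros, and the weights too small to be resolved can dominate the noise. To our knowledge, neither the optimal error nor an efficient method attaining it was known in this setting.

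We obtain both. Theorem 1 shows that the algorithm of [4] attains the optimal error when $\kappa$ is just above

$$\kappa_0=2\log(L/N).$$

Theorem 2 shows that smaller thresholds force dense models. The main step is Theorem 3, which follows the iterations for a fixed weight vector and shows that they perform successive interference cancellation without knowing the powers.

The cancellation criterion comes from work in which the powers or their ranks are known [18], [19]. The auxiliary run in Lemma 3 extends a device of [20]. Our lower bound uses soft covering [21] and the idea, found in [22], of bounding the error by a divergence computed with additional measurements.

Throughout, $\Phi$ has independent $\mathrm N(0,1)$ entries and is independent of $(w,\xi)$, and $\sigma\ge0$ may depend on $L$. We write $[i]=\{1,\ldots,i\}$. The matrix $\Phi_S$ holds the columns indexed by $S$, and $\Pi_S$ projects onto the orthogonal complement of their span. Positive constants $c,C$ depend only on the fixed parameters and may change between lines. Inequalities are asserted for large $L$. Standard bounds for $\chi^2$ variables, Lipschitz functions of Gaussian vectors, and singular values of Gaussian matrices are taken from [23]. The mean-square error of an estimate $\tilde w$ in predicting a new target is

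$$R(\tilde w)=\sigma^2+\|\tilde w-w\|^2 .$$

## II. Fast Variational SBL With Adjusted Pruning

### A. Algorithm Summary

A *state* consists of an active set $S$, precisions $\Lambda=\mathrm{diag}(\alpha_j)_{j\in S}$, and a noise variance estimate $v>0$. The variational factor of the active weights has covariance and mean

$$\hat\Sigma=(v^{-1}\Phi_S^T\Phi_S+\Lambda)^{-1},\qquad \hat w_S=v^{-1}\hat\Sigma\Phi_S^Tt, \tag{2}$$

and $\hat w$ vanishes outside $S$. Put $r=t-\Phi\hat w$ and $\mathbf C=v\mathbf I+\sum_{j\in S}\alpha_j^{-1}\phi_j\phi_j^T$. Let $\mathbf C_l$ be the same sum with $j=l$ omitted. The test quantities and the noise update of [4], with noninformative hyperpriors, are

$$\varsigma_l=(\phi_l^T\mathbf C_l^{-1}\phi_l)^{-1},\qquad \omega_l=\varsigma_l\,\phi_l^T\mathbf C_l^{-1}t, \tag{3}$$

$$v^+=\big(\|r\|^2+\mathrm{tr}(\hat\Sigma\Phi_S^T\Phi_S)\big)/N. \tag{4}$$

The scheme in [4] allows an empty initial model and any order of the tests. We use the empty model and random orders, and we retest pruned columns.

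**Algorithm 1**

1. Set $S=\emptyset$ and $v=\|t\|^2/N$.
2. Perform a *sweep*: test all $l\in[L]$, one at a time, in a fresh uniformly random order. If $\omega_l^2>\kappa\varsigma_l$, include $l$ in $S$ with $\alpha_l=(\omega_l^2-\varsigma_l)^{-1}$. Otherwise exclude $l$ from $S$.
3. Record $\hat w$ from (2), replace $v$ by $v^+$, and return to step 2.

The matrix inversion lemma gives the following identities, with $\alpha_l^{-1}=0$ for $l\notin S$:

$$\omega_l=\hat w_l+\frac{\varsigma_l}{v}\phi_l^Tr,\qquad \frac v{\varsigma_l}=\min_x\Big\{\|\phi_l-\Phi_{S\setminus l}x\|^2+v\sum_{j\in S\setminus l}\alpha_jx_j^2\Big\}, \tag{5}$$

$$Q:=t^T\mathbf C^{-1}t=\frac{\|r\|^2}{v}+\hat w_S^T\Lambda\hat w_S=t^T\mathbf C_l^{-1}t-\frac{\omega_l^2}{\varsigma_l}+\frac{\omega_l^2}{\varsigma_l+\alpha_l^{-1}}. \tag{6}$$

A test of $l$ changes only the last term of (6), which becomes $1$ or at most $\kappa$. Hence a test of an active index raises $Q$ by at most $\kappa$. A test of an inactive index does not raise $Q$.

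### B. Bayes Optimality

Let $w_l=\sqrt{\gamma_l}\,g_l$, where all variables are independent, $g_l\sim\mathrm N(0,1)$, and the $\gamma_l$ have a common fixed law with

$$\Pr(\gamma_l>x)\sim c_0x^{-a}\quad(x\to\infty),\qquad 0<a<1. \tag{7}$$

This includes the SBL prior $\gamma_l^{-1}\sim\mathrm{Ga}(a,b)$ for every $b>0$, and also the horseshoe prior. Put $c_1=c_0\mathbb E|g_1|^{2a}$. For $\lambda>0$ let $V^*(\lambda)$ be the positive solution of

$$V=\sigma^2+G(\lambda V/N),\qquad G(x)=\frac{a\,c_1}{1-a}\,L\,x^{1-a}. \tag{8}$$

*Theorem 1:* Assume (7), $N\ge\log^3L$, and $\limsup\log N/\log L<1$ as $L\to\infty$. Fix $0<\epsilon<1$ and run Algorithm 1 with $\kappa=(2+\epsilon)\log(L/N)$ for $m\le\kappa^2$ sweeps, where $m/\log L\to\infty$.

i) Both $R(\hat w)/V^*(\kappa)$ and $v/V^*(\kappa)$ tend to one in probability, and

$$|S|=\frac N\kappa\left[\frac{1-a}{a}\Big(1-\frac{\sigma^2}{V^*(\kappa)}\Big)+o_P(1)\right].$$

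ii) Every estimator $\tilde w(t,\Phi)$, even one that knows the prior and $\sigma$, satisfies $R(\tilde w)\ge(1-o_P(1))V^*(\kappa_0)$.

Consequently, for every estimator,

$$R(\hat w)\le\big[(1+\epsilon/2)^{(1-a)/a}+o_P(1)\big]R(\tilde w). \tag{9}$$

The proof occupies Sections III and IV. If $\epsilon$ decreases slowly enough with $L$, the factor in (9) tends to one. For $\sigma=0$ the theorem concerns $\|\hat w-w\|^2$ itself, and the optimal value is

$$V^*(\kappa_0)=\Big(\frac{a\,c_1L}{1-a}\Big)^{1/a}\Big(\frac{2\log(L/N)}{N}\Big)^{(1-a)/a}.$$

Part i) also shows that the learned noise variance is a consistent estimate of the algorithm's own prediction error.

### C. Analysis of Smaller Thresholds

A *fixed point* is a state that is changed neither by a test nor by (4).

*Theorem 2:* Let $L/N\to\infty$ and $\log L=o(N)$. With probability tending to one, for every $t\in\mathbb R^N$ and every $1\le\kappa\le\kappa_0$, every fixed point satisfies

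$$|S|\ge(1-\kappa/\kappa_0-o(1))N .$$

In particular, at 0 dB it retains at least $(1-o(1))N$ components.

*Proof:* Fix $0<\theta<1$ and let $s^2=(1-\theta)\kappa_0$. For a fixed unit vector $e$, the number of $l$ with $|\phi_l^Te|\ge s+1$ is binomial with mean $\mu\ge N(L/N)^{\theta/2}$. It exceeds $2N$ except with probability $e^{-\mu/8}$. A union bound extends this to a net of mesh $\sqrt{N/L}/3$ and size at most $(9\sqrt{L/N})^N$. On the event $\|\Phi\|\le3\sqrt L$, replacing a unit vector by its nearest net point changes at most $N$ inner products by more than one. Thus every unit vector has more than $N$ inner products of modulus at least $s$. Also $\max_l\|\phi_l\|^2\le(1+o(1))N$ with probability tending to one.

Consider a fixed point with $|S|<N$. By (4), $\|r\|^2\ge(N-|S|)v$. By (5), every inactive $l$ satisfies $(\phi_l^Tr)^2\le\kappa v\|\phi_l\|^2$. Taking $e=r/\|r\|$ gives $s^2\le(1+o(1))\kappa N/(N-|S|)$. Now let $\theta\to0$. ■

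## III. Analysis of the Iterations

### A. Successive Cancellation

In this section $w$ is deterministic, and its entries are relabeled so that $w_1^2\ge w_2^2\ge\cdots$. Define

$$V(S)=\sigma^2+\sum_{l\notin S}w_l^2,\qquad V_i=V([i]),\qquad T(x)=\{l:w_l^2>x\},$$

$$K(\lambda)=\min\{i\ge0:(N-i)w_{i+1}^2\le\lambda V_i\}.$$

An ideal receiver that projects out the components in order of strength, as long as their SNR exceeds $\lambda$, stops after $K(\lambda)$ of them.

Fix $0<\epsilon<1$ and $0<\theta\le\epsilon/10$. We assume $V_0>0$ and

$$L/N\to\infty,\qquad\kappa\ge(2+\epsilon)\log(L/N),\qquad N\ge\kappa^2, \tag{10}$$

$$Nw_{k+1}^2\le\sqrt\kappa\,V_k\quad\text{for some }k\le(1-\epsilon)N. \tag{11}$$

Condition (11) allows $k$ arbitrary weights together with any number of weak ones. Put

$$K^-=K((1+\theta)\kappa),\qquad K^+=K(\kappa/(1+\theta)),$$

so that $K^-\le K^+\le k$.

*Theorem 3:* Assume (10) and (11), and let $\bar V_m=V_{K^-}+Ce^{-cm}V_0$. With probability tending to one, uniformly in $w$ and $\sigma$, the following hold after every sweep $m\le\kappa^2$.

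i) $|S\setminus[K^+]|=o(N/\kappa)$. If $e^{-cm}V_0=o(V_{K^-})$, then also $|[K^-]\setminus S|=o(N/\kappa)$.

ii) Both $V(S)$ and the updated $v$ lie between $(1-o(1))V_{K^+}$ and $(1+o(1))\bar V_m$.

iii) $V(S)\le R(\hat w)\le(1+C|S|/N+o(1))\bar V_m$.

iv) If $\kappa\ge(2+\epsilon)\log L$, then $S\subseteq[k]$.

The statistic of a test depends on all earlier decisions, so it cannot be treated as a $\chi^2$ variable. We first show that, in every state of interest, few of the first $k$ statistics are inaccurate. The random order then ensures that few are inaccurate at the moment of their own test. Indices above $k$ are handled separately. We use the parameters

$$\eta=\kappa^{-1/8},\qquad f=\lfloor N/\kappa^2\rfloor .$$

### B. Uniform Estimates

Let $\mathcal F$ be the family of sets $S$ such that $|S\setminus[k]|\le f$ and $|(S\cap[k])\triangle[i]|\le N\kappa^{-3/4}$ for some $i\le k$. For $S\in\mathcal F$ put $n=N-|S|\ge\epsilon N/2$ and $t_S=t-\Phi_Sw_S$. Let $\bar w$ be the least-squares estimate supported on $S$. Put $\bar r=\Pi_St$ and $z=\bar w+\Phi^T\bar r/n$.

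*Lemma 1:* With probability tending to one, $\|\phi_l\|^2\le2N$ for all $l$, and every $S\in\mathcal F$ has the following properties.

a) $\|t_S\|^2=(1+O(\eta^2))NV(S)$ and $\|\bar r\|^2=(1+O(\eta^2))nV(S)$.

b) The singular values of $\Phi_{S\cup[k]}$ lie in $[c\sqrt N,C\sqrt N]$.

c) $\|\Pi_{S\setminus l}\phi_l\|^2=(1+O(\eta^2))n$ for all $l\le k$.

d) $\sum_{l\le k}\big(|z_l-w_l|-\kappa^{1/4}\sqrt{V(S)/N}\big)_+^2\le C\eta^4V(S)$.

*Proof:* The bound on the column norms follows from $\log L=o(N)$. By (10),

$$\log(N|\mathcal F|)\le2\log N+N\kappa^{-3/4}\log(e\kappa^{3/4})+f\log(eL/f)=o(\eta^4N).$$

It therefore suffices to bound the failure probability for a fixed $S$ by $CNe^{-c\eta^4N}$. The vector $t_S\sim\mathrm N(0,V(S)\mathbf I)$ is independent of $\Phi_S$, so a)–c) are standard. If $V(S)=0$, then d) is trivial.

Suppose $V(S)>0$. Given $\Phi_S$ with singular values as in b), the vector $z_S-w_S$ is centered Gaussian with covariance at most $CV(S)\mathbf I/N$. Given $(\Phi_S,t_S)$, the matrix $\Phi_{S^c}$ has mean $t_Sw_{S^c}^T/V(S)$ and independent Gaussian rows with covariance at most $\mathbf I$. So $z_{S^c}$ is Gaussian with mean $w_{S^c}\|\bar r\|^2/(nV(S))$ and covariance at most $\|\bar r\|^2\mathbf I/n^2$. Under a), this mean is within squared distance $C\eta^4V(S)$ of $w_{S^c}$.

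Finally, let $x$ be a centered Gaussian vector of dimension at most $N$ with covariance at most $C\mathbf I$. The function $(\sum_l(|x_l|-\kappa^{1/4})_+^2)^{1/2}$ is 1-Lipschitz and has mean at most $C\sqrt Ne^{-c\sqrt\kappa}$. It exceeds $\eta^2\sqrt N$ with probability at most $e^{-c\eta^4N}$. Applying this to both parts of $z$ proves d). ■

The next lemma transfers these estimates from least squares to SBL. Put

$$\Omega=\sum_{j\in S}\alpha_jw_j^2,\qquad\beta=|S|/N .$$

*Lemma 2:* On the event of Lemma 1, every state with $S\in\mathcal F$ and $\max_j\alpha_j\le6N/(\kappa v)$ satisfies

$$Q=(1+O(\eta^2))\big(nV(S)/v+\Omega\big). \tag{12}$$

If also $V(S)\le2v$ and $\Omega\le6N$, then

$$\|\hat w-\bar w\|^2\le Cv/\kappa,\qquad\|r\|^2\le nV(S)+C\eta^2Nv, \tag{13}$$

$$\varsigma_l=(1+O(\eta^2))\frac vn\ \ (l\le k),\qquad\sum_{l\le k}\Big(|\omega_l-w_l|-2\eta^2\sqrt{\kappa v/N}\Big)_+^2\le C\eta^4v, \tag{14}$$

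$$(1-C\eta^2)[(1-\beta)V(S)+\beta v]\le v^+\le(1-\beta)V(S)+\beta v+C\eta^2v. \tag{15}$$

*Proof:* Let $W=\Phi_S^T\Phi_S$. Then $vW^{-1}\preceq(C/\kappa)\Lambda^{-1}$, and so

$$Q-\|\bar r\|^2/v=\bar w_S^T(\Lambda^{-1}+vW^{-1})^{-1}\bar w_S=(1+O(1/\kappa))\,\bar w_S^T\Lambda\bar w_S .$$

By a) and b), $\|\bar w_S-w_S\|^2\le CV(S)$. Hence $\|\Lambda^{1/2}(\bar w_S-w_S)\|^2\le CNV(S)/(\kappa v)$, and (12) follows.

Under the additional assumptions $Q\le CN$. By (6), $\|v\Lambda\hat w_S\|^2\le v^2Q\max_j\alpha_j\le CN^2v/\kappa$. Since $\bar w_S-\hat w_S=W^{-1}v\Lambda\hat w_S$, we get $\|\hat w-\bar w\|^2\le Cv/\kappa$ and $\|r-\bar r\|^2\le CNv/\kappa$. The vector $r-\bar r$ is orthogonal to $\bar r$, which gives (13). Together with $\mathrm{tr}(\hat\Sigma W)=(1-O(1/\kappa))v|S|$, it also gives (15).

In the minimum in (5), the least-squares choice of $x$ has $\|x\|\le C$. Thus $v/\varsigma_l$ exceeds $\|\Pi_{S\setminus l}\phi_l\|^2$ by an amount between $0$ and $CN/\kappa$, and c) gives the first part of (14). Next,

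$$\omega_l-z_l=(\hat w_l-\bar w_l)+\frac{\varsigma_l}{v}\phi_l^T(r-\bar r)+\Big(\frac{\varsigma_l}v-\frac1n\Big)\phi_l^T\bar r .$$

By b), the squares of these differences over $l\le k$ sum to at most $C\eta^4v$. Now apply d). ■

### C. Weak Components

Call a state *safe* if $|S|\le(1-\epsilon/2)N$ and $\|r\|^2\le(1+\epsilon/4)(N-|S|)v$. An *admission* is a test at which an index $l>k$ enters $S$ for the first time.

*Lemma 3:* The probability that the first $\kappa^2$ sweeps contain $f$ admissions, the first $f$ of which all occur from safe states, tends to zero. If $\kappa\ge(2+\epsilon)\log L$, the same holds with $1$ in place of $f$.

*Proof:* Condition on the orders. Designate $f$ tests, of distinct indices $l_1,\ldots,l_f>k$ listed chronologically. Define an auxiliary run that skips all indices above $k$, except that it tests each $l_j$ from its designated test onward. If the designated tests are the first $f$ admissions, the true and auxiliary runs agree through the last of them.

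Just before the designated test of $l=l_j$, the auxiliary state is a function of $t$ and $\Phi_H$, where $H=[k]\cup\{l_1,\ldots,l_{j-1}\}$. Given these data,

$$\phi_l=\frac{w_l}{V(H)}t_H+\sqrt{1-w_l^2/V(H)}\;g,\qquad g\sim\mathrm N(0,\mathbf I).$$

If $V_k=0$, then $w_l=0$ and this is read as $\phi_l=g$. By (11), $V(H)\ge V_k/2$ and $w_l^2\le2\sqrt\kappa V(H)/N$. Since $H\in\mathcal F$, Lemma 1 lets us require $\|t_H\|^2\le2NV(H)$, an event determined by the conditioning data. The conditional mean of $\phi_l$ then has norm at most $2\kappa^{1/4}$.

In a safe state, $\|\Pi_S\phi_l\|^2\ge(1-\epsilon/100)(N-|S|)$ except with probability $e^{-cN}$. By (5), admission requires $(\phi_l^Tr)^2>\kappa v\|\Pi_S\phi_l\|^2$, and hence

$$\frac{|g^Tr|}{\|r\|}\ge\sqrt{\kappa\,\frac{1-\epsilon/100}{1+\epsilon/4}}-2\kappa^{1/4}.$$

The conditional probability of admission is thus at most $q=\exp(-\kappa/(2+2\epsilon/3))$. By (10), $Lq\le Ne^{-c\kappa}$. Multiplying over $j$ and summing over the sets of designated tests gives the bound $(eL\kappa^2q/f)^f\to0$. For the last assertion, use $L\kappa^2q\to0$. ■

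### D. One Sweep

Consider a sweep with initial set $S_0$ and noise estimate $v$. Put

$$h^2=\frac{\kappa v}{N-|S_0|},\qquad T_0=T(h^2/2),\qquad T_{\rm hi}=T((1+5\eta)h^2),\qquad T_{\rm lo}=T((1-5\eta)h^2).$$

We shall show that every sweep starts with the following properties:

- (H1) $V(S_0\cap T_{\rm hi})\le(1+(2-\epsilon/2)\theta)v$.
- (H2) $|S_0\setminus T_0|\le N/\kappa$.
- (H3) $\Omega\le3N$ and $\max_j\alpha_j\le6N/(\kappa v)$.
- (H4) $v\ge(1-\sqrt\eta)V_{K^+}$.

By (H4) and (11), $T_0\subseteq[k]$. Call a state in this sweep *regular* if

$$|S\setminus[k]|\le f,\quad|S\triangle T_0|\le\frac{6N}\kappa,\quad V(S)\le(1+2\theta)v,\quad\Omega\le6N,\quad\max_j\alpha_j\le\frac{6N}{\kappa v}.$$

Lemma 2 applies to regular states, and (13) shows that they are safe.

*Lemma 4:* Suppose (H1)–(H4) hold and all states in earlier sweeps were regular. Exclude the exceptional events of Lemmas 1 and 3, and an event of probability $O(\kappa^{-3})$ for the order of this sweep. Then all its states are regular. At its end, $\Omega\le3N$, $\max_j\alpha_j\le3N/(\kappa v)$, and there is a set $E$ with

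$$T_{\rm hi}\setminus E\subseteq S\subseteq T_{\rm lo}\cup E,\qquad\sum_{l\in E}(w_l^2+h^2)\le2\eta v. \tag{16}$$

In particular, $|E|\le2\eta N/\kappa$.

*Proof: Step 1 (the order).* Condition on the data and on the earlier sweeps. Let $D$ consist of the last $\lfloor L\kappa^{-5}\rfloor$ indices tested, and call the earlier tests the *main part*. By Markov's inequality, except with probability $O(\kappa^{-3})$,

$$|D\cap([k]\cup S_0)|\le f,\qquad\sum_{l\in D\setminus S_0}w_l^2\le\frac v\kappa,\qquad\sum_{l\in D\cap S_0}\alpha_lw_l^2\le\frac N\kappa, \tag{17}$$

where the $\alpha_l$ are the initial precisions.

Let $X_s$ be the summand in (14) of the index tested at step $s$, evaluated just before its test. Set $X_s=0$ if that index exceeds $k$ or the state is not regular. With $B=C\eta^4v$, we have $0\le X_s\le B$. The next index is uniform among $L-s+1$ candidates, so the conditional mean of $X_s$ is at most $B/(L-s+1)$. Using $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E\exp(\sum_{\rm main}X_s/B)\le e^2\kappa^{10}$. Except with probability $O(\kappa^{-5})$, therefore,

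$$\sum_{\rm main}X_s\le C\eta^4v\log\kappa. \tag{18}$$

*Step 2 (the main part).* We argue by induction on the tests. For any set $S$,

$$|T_0\setminus S|\le2V(S)/h^2. \tag{19}$$

With (H1)–(H3), this shows that the initial state is regular. Every newly assigned precision satisfies $\alpha_l\le\|\phi_l\|^2/((\kappa-1)v)\le3N/(\kappa v)$.

Suppose all states before the current test are regular. Let $E_1$ contain every index admitted so far, and every $l\le k$ for which

$$|\omega_l-w_l|>\eta(|w_l|+h)$$

at its test in this sweep. The current test is included. There are at most $f$ indices of the first kind by Lemma 3, and each has $w_l^2\le h^2$. Each index of the second kind contributes at least $\eta^2(w_l^2+h^2)/4$ to (18). Hence $\sum_{E_1}(w_l^2+h^2)\le\eta v$.

By (14) and regularity, $\kappa\varsigma_l=(1+O(\eta^2))h^2$ for $l\le k$. A tested index outside $E_1$ is therefore kept if it belongs to $T_{\rm hi}$ and pruned if it lies outside $T_{\rm lo}$. If it is kept, then $\alpha_lw_l^2\le2$. It follows that after the current test

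$$V(S)\le V(S_0\cap T_{\rm hi})+\eta v,\qquad|S\setminus T_0|\le(1+\eta)N/\kappa,\qquad\Omega\le5N+o(N).$$

By (H1) and (19), the new state is regular. At the end of the main part, (17) improves the last bound to $\Omega\le2N+o(N)$.

*Step 3 (the remaining tests).* Let subscript 1 denote the state at the end of the main part, and subscript 2 a later state all of whose predecessors are regular. Then $S_2\in\mathcal F$ and $|S_1\triangle S_2|\le2f$. At most $f$ active indices have been tested in between, so $Q_2\le Q_1+N/\kappa$. Applying (12) to both states gives, with $n=N-|S_1|$,

$$nV(S_2)/v+\Omega_2\le nV(S_1)/v+\Omega_1+C\eta^2N .$$

On the other hand, (17) gives $V(S_2)\ge V(S_1)-v/\kappa$ and $\Omega_2\ge\Omega_1-N/\kappa$. Therefore

$$V(S_2)\le V(S_1)+C\eta^2v,\qquad\Omega_2\le\Omega_1+C\eta^2N\le3N .$$

With (19), this shows that state 2 is regular. The first inequality and (17) also give $\sum_{l\in D\setminus S_2}w_l^2\le C\eta^2v$.

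To form $E$, add to $E_1$ the indices of $D$ that end in $T_{\rm hi}\setminus S$ or in $S\setminus T_{\rm lo}$. There are at most $2f$ of them. Those of the first kind have total energy at most $C\eta^2v$, and each of the second kind has $w_l^2\le h^2$. This proves (16). ■

### E. Proof of Theorem 3

Initially $S_0=\emptyset$ and $v=(1+O(\eta^2))V_0$, so (H1)–(H4) hold. Suppose they hold for some sweep, and apply Lemma 4. Let $S$ be the final set and $h_+$ the next value of $h$. Regularity and (15) give

$$\beta\le1-\epsilon/2,\qquad v^+\le1.21v,\qquad h_+^2=(1+O(1/\kappa))h^2v^+/v .$$

Thus (H2) and (H3) for the next sweep follow from Lemma 4.

*Property (H4).* Write $K=K^+$. If $K+1\in T_{\rm lo}$, then $K<|T_0|\le|S_0|+6N/\kappa$. The definition of $K$ and (H4) would then give

$$w_{K+1}^2\le\frac{\kappa V_K}{(1+\theta)(N-K)}\le\frac{1+o(1)}{1+\theta}h^2,$$

a contradiction. Hence $T_{\rm lo}\subseteq[K]$ and $S\setminus[K]\subseteq E$. Every $l>K$ has $w_l^2\le C\kappa V_K/N$, so $V(S)\ge(1-C\eta)V_K$. By (15),

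$$v^+\ge(1-\beta\sqrt\eta-C\eta)V_K\ge(1-\sqrt\eta)V_K .$$

This proves (H4) for the next sweep, the first claim of i), and the lower bounds in ii).

*Property (H1).* Let $h^2\le x\le2h^2$, $T(x)=[i]$, and $\lambda\ge\kappa/(1+\theta)$. If $i<K(\lambda)$, then $V_i<(N-i)x/\lambda\le Cv$. By (19), $|T_0|-i\le CN/\kappa$, and by (H2), $|S_0|\le i+CN/\kappa$. We conclude that

$$\text{either}\quad[K(\lambda)]\subseteq T(x)\quad\text{or}\quad V(T(x))\le\Big(1+\frac C\kappa\Big)\frac{\kappa x}{\lambda h^2}\,v. \tag{20}$$

Put $x=(1+5\eta)h_+^2$. We must bound $V(S\cap T(x))$, and there are two cases.

Suppose $x\le(1-5\eta)h^2$. Then $S\setminus T(x)\subseteq E$, and this set has energy at most $x|E|\le C\eta v^+$. Inserting $v\ge V(S)/(1+2\theta)$ in (15) gives $V(S)\le(1+2\beta\theta+C\eta)v^+$. Since $2\beta\le2-\epsilon$, (H1) follows.

Suppose instead $x>(1-5\eta)h^2$. Then $v\le(1+C\eta)v^+$. Put $x'=\max\{x,(1+5\eta)h^2\}\le(1+C\eta)h_+^2$. By (16), $S\cap T(x)\supseteq T(x')\setminus E$. Applying (20) with $\lambda=\kappa/(1+\theta)$, and then (H4) for $v^+$, gives

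$$V(S\cap T(x))\le\max\{V_{K^+},(1+\theta+C\eta)v^+\}+2\eta v\le(1+\theta+o(1))v^+ .$$

Again (H1) follows. The induction is complete, and the exceptional orders in $\kappa^2$ sweeps have total probability $O(1/\kappa)$.

*Progress.* By (16) and (20) with $\lambda=(1+\theta)\kappa$,

$$V(S)\le\max\{V_{K^-},\,v/(1+\theta)\}+C\eta v .$$

Substituting in (15) and using $\beta\le1-\epsilon/2$, we obtain

$$(v^+-V_{K^-})_+\le(1-c)(v-V_{K^-})_++C\eta V_{K^-}.$$

Iteration proves the upper bounds in ii). Once $v\le(1+\theta/2)V_{K^-}$, the second alternative of (20) would give $V(T_{\rm hi})<V_{K^-}$. Either alternative then implies $[K^-]\subseteq T_{\rm hi}$, so $[K^-]\setminus S\subseteq E$. This completes i).

For iii), write $R(\hat w)=V(S)+\|\hat w_S-w_S\|^2$. By Lemma 1,

$$\|\bar w_S-w_S\|^2\le C(\|t_S\|^2-\|\bar r\|^2)/N\le C(\beta+\eta^2)V(S).$$

Now use (13) and ii). Finally, all states are safe, so Lemma 3 gives iv). ■

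For exactly sparse weights, Theorem 3 gives a phase transition and a guarantee for the model order.

*Corollary 1:* Assume (10), and let $w$ have exactly $k$ nonzero entries, $1\le k\le(1-\epsilon)N$. Put

$$N^*=\max_{0\le i<k}\{i+\kappa V_i/w_{i+1}^2\}.$$

With probability tending to one, the following hold for $m\le\kappa^2$.

i) Let $\sigma=0$. If $N\ge(1+\epsilon)N^*$, then $\|\hat w-w\|^2\le Ce^{-cm}\|w\|^2$. If $N\le(1-\epsilon)N^*$, then $S$ misses a true component after every sweep.

ii) Let $N\ge(1+\epsilon)N^*$, $\kappa\ge(2+\epsilon)\log L$, and $\sigma^2=O(w_k^2)$. Then $S$ is the true support whenever $e^{-cm}V_0=o(w_k^2)$.

*Proof:* The two conditions on $N$ give $K^-=k$ and $K^+<k$, respectively, so i) follows from parts ii) and iii) of Theorem 3. In ii), the theorem gives $S\subseteq[k]$ and $V(S)<\sigma^2+w_k^2$. ■

## IV. Proof of Bayes Optimality

Define $\rho(x)=Nx/(\sigma^2+G(x))$. For $s\ge1$ we have $s^a\rho(x)\le\rho(sx)\le s\rho(x)$. So $\rho$ has an increasing inverse $x(\lambda)$, and the unique positive solution of (8) is $V^*(\lambda)=Nx(\lambda)/\lambda$. It follows that

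$$V^*(\lambda)\le V^*(s\lambda)\le s^{(1-a)/a}V^*(\lambda),\qquad x(\lambda)^a\ge c\lambda L/N. \tag{21}$$

In particular, (9) follows from parts i) and ii) of Theorem 1.

### A. Error of the Algorithm

By (7) and dominated convergence, $\Pr(w_l^2>x)\sim c_1x^{-a}$. Integration by parts gives $L\,\mathbb E[w_l^2;w_l^2\le x]\sim G(x)$.

Let $x=x(\lambda)$ with $1\le\lambda\le C\kappa$. Then $x\to\infty$, and $V(T(x))$ has variance at most $CxG(x)\le C(\lambda/N)V^*(\lambda)^2$. Chebyshev's inequality gives

$$V(T(x))=(1+o_P(1))V^*(\lambda),\qquad|T(x)|=\frac N\lambda\left[\frac{1-a}a\Big(1-\frac{\sigma^2}{V^*(\lambda)}\Big)+o_P(1)\right]. \tag{22}$$

The remaining statements in this subsection hold with probability tending to one.

Taking $\lambda=\sqrt\kappa/2$ and $k=|T(x(\lambda))|$ verifies (11). Next put $x_1=x((1+3\theta)\kappa)$ and $x_2=x(\kappa/(1+3\theta))$. For $i=|T(x_2)|$, (22) gives $Nw_{i+1}^2\le Nx_2\le\kappa V_i/(1+\theta)$. Thus $K^+\le|T(x_2)|$.

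We claim that

$$Ny\ge(1+2\theta)\kappa\,V(T(y))\quad\text{for all }y\ge x_1. \tag{23}$$

Fix a large constant $B$ and put $y_0=Bx_1$. On $[x_1,y_0]$, the claim follows from (22) on a finite grid of ratio $1+\theta/4$, because $V(T(y))$ is monotone. For $y\ge y_0$,

$$\frac{V(T(y))}y\le\frac{V(T(y_0))}{y_0}+|T(y_0)|\le\frac{2N}{aB^a\kappa},$$

which proves the claim if $B$ is large enough.

For $i<|T(x_1)|=o(N)$, apply (23) with $y=w_{i+1}^2$. This gives $(N-i)w_{i+1}^2>(1+\theta)\kappa V_i$. We have shown that

$$T(x_1)\subseteq[K^-]\subseteq[K^+]\subseteq T(x_2).$$

Finally, $V_0\le\sigma^2+L^{1+2/a}$ and $V^*(\kappa)\ge\max\{\sigma^2,1\}$, so $e^{-cm}V_0=o(V_{K^-})$. Apply Theorem 3 conditionally on $w$, use (21) and (22), and let $\theta\to0$. This proves Theorem 1 i). ■

### B. Error of an Arbitrary Estimator

We reveal the strong weights to the estimator. We then show that the remaining signal is nearly independent of the dictionary, even with additional rows, and that this rules out prediction.

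*Step 1 (side information).* Fix $0<\theta<1/10$ and put

$$x_*=x((1-4\theta)\kappa_0),\qquad\gamma_0=\Big(\frac L{N\kappa_0}\Big)^{1/a},\qquad p=2\Pr(\gamma_l>\gamma_0).$$

Then $Lp\sim2c_0N\kappa_0$ and $\log(1/p)=(1-o(1))\kappa_0/2$. By (21), $x_*\ge c\kappa_0^2\gamma_0$.

Independently for each $l$, draw $\gamma_l^-$ and $\gamma_l^+$ from the law of $\gamma_l$ conditioned to be at most $\gamma_0$ and greater than $\gamma_0$, respectively. Draw independent $w_l^\pm\sim\mathrm N(0,\gamma_l^\pm)$, a fair bit $A_l$, and a Bernoulli($p$) bit $B_l$. With $\Delta_l=w_l^+-w_l^-$, the variables

$$w_l=w_l^-+A_lB_l\Delta_l$$

have the prescribed prior.

The side information $Y$ contains all $A_l$ and $\gamma_l^-$. When $A_l=1$ it also contains $w_l^\pm$, and it contains $B_l$ if in addition $\Delta_l^2>x_*$. Put $J=\{l:A_l=1,\ \Delta_l^2\le x_*\}$ and define

$$u_l=w_l^-\ \text{ if }A_l=0,\qquad u_l=B_l\Delta_l\ \text{ if }l\in J,\qquad u_l=0\ \text{ otherwise}.$$

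Then $Y$ determines $w-u$, and the entries of $u$ are independent given $Y$.

Let $\Gamma=\sum_{A_l=0}\gamma_l^-$. Its terms are at most $\gamma_0$, and its mean is of order $N\kappa_0\gamma_0$. Hence the event

$$\mathcal G=\{d\ge cN\kappa_0\},\qquad d=\lfloor\Gamma/\gamma_0\rfloor,$$

has probability tending to one.

Append $N'=\lfloor\theta N\rfloor$ independent rows to the model. For the rest of this section $n=N+N'$, $\Phi$ has $n$ rows, and $y=\Phi u+\xi$. Write $I_Y$ for mutual information under the conditional law given $Y$. We will prove

$$\mathbb E[1_{\mathcal G}I_Y(y;\Phi)]=o(N). \tag{24}$$

*Step 2 (the Gaussian part).* Let $y^{(0)}=\xi+\sum_{A_l=0}u_l\phi_l$. Given $Y$ and $\Phi$, it is Gaussian with covariance $\Sigma=\sigma^2\mathbf I+\sum_{A_l=0}\gamma_l^-\phi_l\phi_l^T$.

The probability vector $(\gamma_l^-/\Gamma)_{A_l=0}$ has entries at most $1/d$, so it is a mixture of uniform distributions on $d$-element sets. Thus $\Sigma/(\sigma^2+\Gamma)$ is a convex combination of $\mathbf I$ and matrices $W/d$, where each $W$ is Wishart with $d$ degrees of freedom. Concavity of $\log\det$ and $\mathbb EW^{-1}=\mathbf I/(d-n-1)$ give, on $\mathcal G$,

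$$I_Y(y^{(0)};\Phi)\le-\frac12\mathbb E_\Phi\log\det\frac{\Sigma}{\sigma^2+\Gamma}\le\frac n2\log\frac d{d-n-1}=o(N). \tag{25}$$

Let $U_0=\sum_{A_l=0}u_l^2$. The same mixture shows that convex functions of $U_0/\Gamma$ have conditional expectation at most that for $\chi_d^2/d$. So on $\mathcal G$,

$$\Pr(U_0<\Gamma/2\mid Y)\le e^{-cd},\qquad\mathbb E[(\Gamma/U_0)^2\mid Y]\le C. \tag{26}$$

*Step 3 (adding the other components).* Add the terms $u_l\phi_l$, $l\in J$, to $y^{(0)}$ in order of increasing $|\Delta_l|$. Consider one step, $y^{\rm new}=y^{\rm old}+u_l\phi_l$. The pair $(u_l,\phi_l)$ is independent of $y^{\rm old}$ and of the other columns. The chain rule and data processing give

$$I_Y(y^{\rm new};\Phi)\le I_Y(y^{\rm old};\Phi)+I_Y(y^{\rm new};\phi_l\mid U_l), \tag{27}$$

where

$$U_l=\sigma^2+U_0+\sum_{j\in J,\ |\Delta_j|<|\Delta_l|}B_j\Delta_j^2 .$$

Conditioning on $U_l$ can only increase the last term of (27), since $U_l$ is independent of $\phi_l$.

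Given $U_l$, the vector $y^{\rm old}$ is $\mathrm N(0,U_l\mathbf I)$. For a fixed value of $U_l$, the information in question is therefore at most

$$D_l=\mathbb E_{\phi_l}D\big((1-p)\mathrm N(0,U_l\mathbf I)+p\,\mathrm N(\Delta_l\phi_l,U_l\mathbf I)\,\big\|\,\mathrm N(0,U_l\mathbf I)\big),$$

where $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Put $\lambda_l=n\Delta_l^2/U_l$. Convexity gives $D_l\le p\lambda_l/2$.

A better bound holds when $\lambda_l\le(1-\theta)\kappa_0$. Let $\ell$ be the likelihood ratio of the shifted Gaussian to the centered one. Apply the inequality $(1+s)\log(1+s)-s\le C|s|^{1+\theta}$, valid for $s\ge-1$, with $s=p(\ell-1)$. Under the centered Gaussian, $\ell^{1+\theta}$ has mean $\exp(\theta(1+\theta)\Delta_l^2\|\phi_l\|^2/(2U_l))$. Averaging over $\phi_l$ and using $\kappa_0=o(n)$, we get

$$D_l\le Cp^{1+\theta}\Big(1-\frac{\theta(1+\theta)\lambda_l}n\Big)^{-n/2}\le p\,e^{-c\kappa_0}. \tag{28}$$

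*Step 4 (large $\lambda_l$ is rare).* Condition on $A_l=1$ and $\Delta_l^2=x\le x_*$. If $x\le\kappa_0\gamma_0$, then (26) gives $\lambda_l\le C$ on $\mathcal G$, except with probability $e^{-cN}$.

Suppose $x>\kappa_0\gamma_0$. The variables $X_j=A_jB_j\Delta_j^2\,1\{\Delta_j^2<x\}$, $j\ne l$, are independent and lie in $[0,x]$. We claim that their sum has mean at least $(1-o(1))G(x)$, uniformly in $x$.

To see this, put $s=\kappa_0^{-1/4}$ and restrict to $|w_j^-|\le s\sqrt x$ and $|w_j^+|\le(1-2s)\sqrt x$. The first event has probability $1-o(1)$, and the cross term in $\Delta_j^2$ has mean zero by symmetry. The mean is thus at least

$$(1-o(1))L\Big(\mathbb E[w_j^2;\,w_j^2\le(1-2s)^2x]-\mathbb E[\gamma_j;\,\gamma_j\le\gamma_0]\Big)=(1-o(1))G(x).$$

Since $(\sigma^2+G(x))/x=N/\rho(x)\ge N/\kappa_0$, the Chernoff bound gives

$$\sigma^2+\sum_{j\ne l}X_j\ge(1-\theta-o(1))(\sigma^2+G(x)) \tag{29}$$

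except with probability $e^{-cN/\kappa_0}$. When (29) holds,

$$\lambda_l\le\frac{(1+\theta)(1-4\theta)}{1-\theta-o(1)}\kappa_0\le(1-\theta)\kappa_0 .$$

We also need a moment bound. If $G(x_*)\le\sigma^2$, then $Nx_*\le2\kappa_0\sigma^2$. Otherwise $Nx_*\le2\kappa_0G(x_*)$, which gives $x_*\le C\kappa_0^{2/a}\gamma_0$. In both cases $nx_*\le\kappa_0^C(\sigma^2+\Gamma)$ on $\mathcal G$. By (26), the conditional second moment of $1_{\mathcal G}\lambda_l$ is at most $\kappa_0^C$.

On the event $\lambda_l>(1-\theta)\kappa_0$, use $D_l\le p\lambda_l/2$ and the Cauchy–Schwarz inequality. Elsewhere use (28). This yields

$$\mathbb E\Big[1_{\mathcal G}\sum_{l\in J}D_l\Big]\le Lp\big(e^{-c\kappa_0}+\kappa_0^Ce^{-cN/\kappa_0}\big)=o(N).$$

Together with (25) and (27), this proves (24).

*Step 5 (from information to error).* Given an estimator $\tilde w$, put $\tilde u=\tilde w-(w-u)$. It is a function of $Y$ and the first $N$ rows of $(y,\Phi)$. Let $(y',\Phi')$ denote the last $N'$ rows, and define

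$$Z=\frac{y'^T\Phi'\tilde u}{\|y'\|\,\|\tilde u\|},\qquad\psi=\frac{u^T\tilde u}{\|\tilde u\|\sqrt{\sigma^2+\|u\|^2}},$$

both being zero if $\tilde u=0$.

If $y$ and $\Phi$ were independent given $Y$, then $Z$ would be conditionally standard normal or zero, so that $\mathbb Ee^{Z^2/4}\le\sqrt2$. The variational formula for the divergence therefore gives $\mathbb E[Z^2\mid Y]\le4I_Y(y;\Phi)+2$.

Under the true law, given $(Y,u,\tilde u)$, the entries of $y'$ and $\Phi'\tilde u$ form $N'$ independent Gaussian pairs with correlation $\psi$. Hence $\mathbb E[Z^2\mid Y,u,\tilde u]\ge N'\psi^2$. By (24), $\psi\to0$ in probability, uniformly over estimators. Finally,

$$R(\tilde w)=\sigma^2+\|u-\tilde u\|^2\ge(1-\psi^2)(\sigma^2+\|u\|^2).$$

By (29) at $x=x_*$, the last factor is at least $(1-2\theta)V^*((1-4\theta)\kappa_0)$ with probability tending to one. Let $\theta\to0$ and use (21). This proves Theorem 1 ii). ■

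## V. Conclusion

For Gaussian dictionaries, the adjustable pruning threshold of fast variational SBL has the critical value $2\log(L/N)$. Below it, all fixed points are dense. Above it, the noise update lowers the effective detection level from sweep to sweep, and the algorithm removes the components in approximate order of strength. Under the heavy-tailed hierarchical prior of SBL, a threshold just above the critical value leaves an error that exact inference cannot improve to first order. The adjustment proposed empirically in [4] thus gives an asymptotically optimal estimator whose only tuning parameter depends on the dimensions of the dictionary.

The results are asymptotic, and the proved error terms decay only as powers of $\log(L/N)$. The analysis of the iterations uses an empty initial model and random orders, and it covers $\kappa^2$ sweeps. Deterministic orders, initialization from the full model, and structured dictionaries remain open.
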